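\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}

\begin{document}

\title{A Short Proof of Distribution Free Symmetrization Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For independent identically distributed (i.i.d.) random variables $X,Y$ in a
separable Banach space, Dong, Li and Li bounded $\P(X\pm Y\in F)$ in terms of
$\P(X-Y\in K)$ and a covering number, where $K$ is a symmetric neighborhood of
the origin. We derive their theorem from one application of $t+1/t\geq2$, with
no discretization, induction or limiting argument. We assume a condition on $K$
that is implicit in the original proof. It holds for closed, open or convex $K$,
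and we show that it is necessary. The equality case of our argument also gives
the sharp strict inequalities on the real line.
\end{abstract}

\section{Introduction}

Symmetrization replaces a random variable $X$ by $X-Y$, where $Y$ is an
independent copy of $X$. To return to the original problem, one needs comparison
inequalities whose constants do not depend on the law of $X$. For real random
variables, Siegmund-Schultze and von Weizs\"acker (2007) found the inequality
\begin{equation}\label{eq:SW}
\P(|X+Y|\leq1)<2\cdot\P(|X-Y|\leq1)
\end{equation}
in their work on level crossings of random walks. Earlier, Alon and Yuster
(1995) had shown that
\begin{equation}\label{eq:AY}
\P(|X-Y|\leq b)<(2\lceil b/a\rceil-1)\cdot\P(|X-Y|\leq a),\qquad 0<a<b.
\end{equation}
Dong, Li and Li (2015) obtained analogues of both in Banach spaces.

We know of two proofs of their theorem. The original one is a contradiction
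argument at a point where $x\mapsto\P(X\in x+K)$ is nearly maximal. It rests on
a dichotomy for symmetric kernels due to Siegmund-Schultze and von Weizs\"acker,
which is proved by minimizing a quadratic form on a simplex, sampling, and
perturbing the measure. The second proof, by Li and Madiman (2019), is simpler
and gives packing number bounds in abelian groups. It establishes a counting
inequality with lower order terms for finite multisets, by induction on their
size, and then applies it to a random sample whose size tends to infinity.

The proof in this note works directly with the law $\mu$ of $X$, and consists of
the two estimates \eqref{eq:mass} and \eqref{eq:main} below. Both devices are
familiar elsewhere. Bounds on the integral of $1/\mu(x+K)$ over a small set are
standard in nonparametric regression and for averaging operators, see Devroye
and Wagner (1980) and Aldaz (2019). Inserting a ratio of weights together with
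its reciprocal is the idea of the Schur test. In the form used here it is the
usual proof of the friendship paradox, see Cantwell, Kirkley and Newman (2021,
Section II). Our contribution is to combine them for this problem, and to read
off strictness from the case of equality.

We keep the notation of Dong, Li and Li. Throughout, $\mathcal X\neq\{0\}$ is a
separable Banach space and $B(r)$ is its closed ball of radius $r$ about the
origin. For $F,K\subseteq\mathcal X$ and $\rho\geq0$, write
$F\pm K=\{x\pm y:x\in F,\ y\in K\}$, and let $N(F,K,\rho)$ be the least number of
translates of $\rho K$ that cover $F$. Let $d(K)$ be the diameter of $K$, and
put
\[
r(K)=\sup\{r\geq0:B(r)\subseteq K\},\qquad \rho_K=r(K)/d(K),
\]
with $\rho_K=0$ for unbounded $K$.

\begin{theorem}\label{thm:1}
Let $F,K\subseteq\mathcal X$ be Borel sets with $K=-K$ and $r(K)>0$, and let
$\rho\geq0$ satisfy
\begin{equation}\label{eq:H}
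\rho(K-K)\subseteq K.
\end{equation}
Then all i.i.d. random variables $X,Y$ in $\mathcal X$ satisfy
\begin{align}
\P(X+Y\in F)&\leq N(F,K,\rho)\cdot\P(X-Y\in K),\label{eq:sum}\\
\P(X-Y\in F)&\leq[N(F\setminus K,K,\rho)+1]\cdot\P(X-Y\in K).\label{eq:diff}
\end{align}
\end{theorem}

The theorem of Dong, Li and Li is the case $\rho=\rho_K$, with $F$ symmetric in
\eqref{eq:diff}. Their statement does not list \eqref{eq:H}. However, step (22)
of their proof uses the inclusion $B(r(K))\subseteq K$, and this implies
\eqref{eq:H} because $\rho_K(K-K)\subseteq B(r(K))$. Remark~\ref{rem:H} shows
that \eqref{eq:H} holds at $\rho=\rho_K$ whenever $K$ is closed, open or convex,
and that the theorem is false for every $K$ and $\rho$ violating \eqref{eq:H}.

In particular one may take $\rho=1/2$ when $K$ is a ball. If $B_i(r)$ denotes
the closed ball of radius $r$ about the origin for a norm $\|\cdot\|_i$ on
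$\R^d$, $i=1,2$, this gives their first corollary.

\begin{corollary}\label{cor:1}
If $X,Y$ are i.i.d. in $\R^d$ and $a,b>0$, then
\begin{align*}
\P(\|X+Y\|_2\leq b)&\leq N(B_2(b),B_1(a),1/2)\cdot\P(\|X-Y\|_1\leq a),\\
\P(\|X-Y\|_2\leq b)&\leq[N(B_2(b)\setminus B_1(a),B_1(a),1/2)+1]
\cdot\P(\|X-Y\|_1\leq a).
\end{align*}
\end{corollary}

Their second theorem extends \eqref{eq:SW}. Its strictness was originally proved
by a recursive construction of disjoint intervals, which we replace by a
comparison of two expectations.

\begin{theorem}\label{thm:2}
If $X,Y$ are i.i.d. real random variables and $b>a/2>0$, then
\begin{equation}\label{eq:real}
\P(|X+Y|\leq b)<\lceil2b/a\rceil\cdot\P(|X-Y|\leq a).
\end{equation}
For $0<b\leq a/2$ the same holds with $\leq$ in place of $<$. The constant is
optimal in both cases.
\end{theorem}

The argument carries over to the maximum norm. In the first part below it
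removes the assumption, made by Dong, Li and Li, that the coordinates are
independent.

\begin{corollary}\label{cor:2}
Let $X,Y$ be i.i.d. in $\R^d$. If $b>a/2>0$, then
\begin{equation}\label{eq:cubesum}
\P(\|X+Y\|_\infty\leq b)<\lceil2b/a\rceil^d\cdot\P(\|X-Y\|_\infty\leq a).
\end{equation}
If $b>a>0$ and the coordinates of $X$ are independent, then
\begin{equation}\label{eq:cubediff}
\P(\|X-Y\|_\infty\leq b)<(2\lceil b/a\rceil-1)^d\cdot\P(\|X-Y\|_\infty\leq a).
\end{equation}
Both constants are optimal.
\end{corollary}

For $0<b\leq a$, \eqref{eq:AY} and \eqref{eq:cubediff} are trivial with $\leq$
in place of $<$, and a constant $X$ gives equality.

\section{Proof of Theorem 1}

It is enough to treat one member of a covering. The last assertion of the
following lemma is needed only in Section~3.

\begin{lemma}\label{lem}
Let $K,X,Y$ be as in Theorem~\ref{thm:1}, and let $A$ be a Borel set with
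$A-A\subseteq K$. For either choice of sign,
\[
\P(X\pm Y\in A)\leq\P(X-Y\in K).
\]
If equality holds, there are random variables $X',Y'$, each distributed as $X$
but possibly dependent, such that $X'\pm Y'\in A$ almost surely, with the same
sign.
\end{lemma}

\begin{proof}
Let $\mu$ be the law of $X$ and put $p(x)=\mu(x+K)$. By Fubini's theorem, $p$ is
measurable and $\int p\,d\mu=\P(X-Y\in K)$. Since $r(K)>0$, we have $p>0$ on the
support of $\mu$, which has full measure by separability. So we may define a
measure $\nu$ by $d\nu=d\mu/p$.

Let $S$ be a translate of $A$ or of $-A$. Every $y\in S$ satisfies
$S\subseteq y+K$, so $p\geq\mu(S)$ on $S$. Hence
\begin{equation}\label{eq:mass}
\nu(S)=\int_S\frac{d\mu}{p}\leq1.
\end{equation}
This applies to the sections $D_x=\{y:(x,y)\in D\}$ and $D^y=\{x:(x,y)\in D\}$
of the set $D=\{(x,y):x\pm y\in A\}$. Using $2\leq t+1/t$, we get
\begin{equation}\label{eq:main}
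\begin{aligned}
2\,\P(X\pm Y\in A)
&\leq\iint_D\left(\frac{p(x)}{p(y)}+\frac{p(y)}{p(x)}\right)d\mu(x)\,d\mu(y)\\
&=\int p(x)\,\nu(D_x)\,d\mu(x)+\int p(y)\,\nu(D^y)\,d\mu(y)
\leq2\int p\,d\mu,
\end{aligned}
\end{equation}
which is the required inequality.

Suppose that equality holds. The first step of \eqref{eq:main} forces
$p(x)=p(y)$ for $\mu\otimes\mu$-almost all $(x,y)\in D$. Thus $\mu\otimes\nu$
and $\nu\otimes\mu$ have the same restriction $\pi$ to $D$, and the marginals of
$\pi$ are $\nu(D_x)\,d\mu(x)$ and $\nu(D^y)\,d\mu(y)$. The last step forces
$\nu(D_x)=1$ and $\nu(D^y)=1$ for $\mu$-almost all $x$ and $y$. So both
marginals equal $\mu$, and we take $(X',Y')$ with law $\pi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
Since $\P(X-Y\in K)=\int p\,d\mu>0$, there is nothing to prove for an infinite
covering number. By \eqref{eq:H}, Lemma~\ref{lem} applies to every translate of
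$\rho K$. Summing over a smallest covering of $F$ gives \eqref{eq:sum}. Summing
over a smallest covering of $F\setminus K$ and adding $\P(X-Y\in K)$ gives
\eqref{eq:diff}.
\end{proof}

The next two remarks are not used in the proofs of the theorems.

\begin{remark}\label{rem:H}
The set $K$ contains the open ball of radius $r(K)$ about the origin, so
\eqref{eq:H} holds for all $0\leq\rho<\rho_K$, and trivially for $\rho=0$. For
bounded $K$ it holds at $\rho=\rho_K$ in each of the following cases: $K$ is
closed, since then $B(r(K))\subseteq K$; $K$ is open, since then its diameter is
not attained; $K$ is convex, since then $K-K=2K$ and $\rho_K\leq1/2$.

If \eqref{eq:H} fails, choose $u,v\in\rho K$ with $u-v\notin K$. Let
$F=\{u,v\}$ and let $X$ be uniform on $\{u/2,\,v-u/2\}$. Then $N(F,K,\rho)=1$,
whereas
\[
\P(X+Y\in F)=3/4>1/2=\P(X-Y\in K).
\]
So \eqref{eq:sum} is false. This can happen at $\rho=\rho_K$: for
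$K=(-1,1)\cup\{-4,4\}\subseteq\R$ we have $\rho_K=1/8$, and we may take
$u=-v=1/2$. For the same $K$ and $\rho$, \eqref{eq:diff} fails too. Indeed, with
$F=\{0,\pm1,\pm2\}$ and $X$ uniform on $\{0,1,2,3\}$, its left side is $7/8$ and
its right side is at most $3/4$.
\end{remark}

\begin{remark}
The same computation gives the packing bounds of Li and Madiman in the present
setting. For a Borel set $S$, let $M(S)$ be the supremum of the sizes of finite
subsets of $S$ in which no two distinct points differ by an element of $K$. Take
i.i.d. $X_1,X_2,\dots$ with law $\mu$, and let $I$ be the set of indices $i$
such that $X_i\in S$ and $X_j\notin X_i+K$ for all $j<i$. Then $|I|\leq M(S)$,
so
\[
\nu(S)=\sum_{i\geq1}\int_S(1-p)^{i-1}\,d\mu=\E|I|\leq M(S).
\]
This is the random ordering proof of the Caro--Wei bound, see Alon and Spencer
(2016). Since $M$ is invariant under translation and reflection, we may use this
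estimate in \eqref{eq:main} instead of \eqref{eq:mass}. We obtain
$\P(X\pm Y\in A)\leq M(A)\cdot\P(X-Y\in K)$ for every Borel set $A$. Hence
\eqref{eq:sum} and \eqref{eq:diff} hold with the constants $M(F)$ and
$M(F\setminus K)+1$.
\end{remark}

\section{Proof of Theorem 2}

Put $K=[-a,a]$, $n=\lceil2b/a\rceil$ and $\ell=2b/n\leq a$. Partition $[-b,b]$
into the intervals
\[
A_1=[-b,-b+\ell],\qquad A_i=(-b+(i-1)\ell,\,-b+i\ell],\quad 2\leq i\leq n.
\]
Lemma~\ref{lem} gives $\P(X+Y\in A_i)\leq\P(|X-Y|\leq a)$ for each $i$. Summing,
we get \eqref{eq:real} with $\leq$ for all $a,b>0$.

\subsection{Strictness}

Let $b>a/2$. Then $n\geq2$, so $A_1\subseteq(-\infty,0]$ and
$A_n\subseteq(0,\infty)$. If the two sides of \eqref{eq:real} were equal,
equality would hold in Lemma~\ref{lem} for every $A_i$. Put $c=\E\arctan X$, and
recall that $\arctan$ is bounded, odd and strictly increasing. The pair supplied
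by the lemma for $A_1$ satisfies $X'\leq-Y'$, so $c\leq-c$. The pair supplied
for $A_n$ satisfies $X'>-Y'$, so $c>-c$. This contradiction proves
\eqref{eq:real}.

For \eqref{eq:cubesum}, take $K=[-a,a]^d$ and apply Lemma~\ref{lem} to the $n^d$
boxes $A_{i_1}\times\dots\times A_{i_d}$. The preceding argument, applied to the
first coordinate, shows that equality cannot hold for both $A_1^d$ and $A_n^d$.

Next let $b>a$ and $k=\lceil b/a\rceil$. Partition $(a,b]$ into $k-1\geq1$
intervals $A$ of length at most $a$. Each satisfies
$\P(X-Y\in A)<\P(|X-Y|\leq a)$, because equality in Lemma~\ref{lem} would give
$X'>Y'$ almost surely, and so $c>c$. As $X-Y$ is symmetric,
\[
\P(|X-Y|\leq b)=\P(|X-Y|\leq a)+2\,\P(a<X-Y\leq b)<(2k-1)\cdot\P(|X-Y|\leq a).
\]
This is \eqref{eq:AY}, and multiplying over the coordinates gives
\eqref{eq:cubediff}.

\subsection{Example}

As in the earlier papers, optimality comes from long arithmetic progressions,
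and here a single progression suffices. Let $U,V$ be independent and uniform on
the integers in $[-m,m]$. For each fixed integer $j$, as $m\to\infty$,
\begin{equation}\label{eq:ratio}
\frac{\P(U\pm V=j)}{\P(U=V)}=\Big(1-\frac{|j|}{2m+1}\Big)_+\longrightarrow1.
\end{equation}
For $h>a$, put $X=hU-b/2$ and $Y=hV-b/2$. Then $|X-Y|\leq a$ exactly when $U=V$.

Since $(n-1)a<2b$, we can choose $h>a$ with $(n-1)h\leq2b$. Then $|X+Y|\leq b$
whenever $0\leq U+V\leq n-1$. By \eqref{eq:ratio}, no constant smaller than $n$
is valid in \eqref{eq:real}, even with $\leq$. This holds for all $a,b>0$, and
completes the proof of Theorem~\ref{thm:2}.

If instead we choose $h>a$ with $(k-1)h\leq b$, then $|X-Y|\leq b$ whenever
$|U-V|\leq k-1$, so the constant $2k-1$ in \eqref{eq:AY} is optimal. Vectors
whose coordinates are independent copies of these examples show that both
constants in Corollary~\ref{cor:2} are optimal. \qed

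\end{document}
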